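\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}
\newenvironment{pf}{{\it Proof: \ }}{\hfill\QED}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\spand}{span}

\title{\LARGE A Short Proof of the Consensus Condition for Saturated Outputs on Integrally Connected Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits a theorem of Lim and Ahn on single-integrator agents that run the standard consensus algorithm with saturated outputs.
Suppose that the graph is undirected and integrally connected, with locally integrable weights, and that the agents do not agree initially.
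Then consensus is reached exactly when the initial average does not exceed the smallest saturation level in absolute value.
We prove this with one piecewise linear Lyapunov function, which bounds the length of every trajectory.
The same argument covers fixed and time-varying graphs and equal and unequal saturation levels, and it needs no uniform bounds on the weights.
It also extends to directed graphs that preserve a fixed average with positive weights.
\end{abstract}

\section{INTRODUCTION}

In the consensus problem, a group of agents has to agree on a common value using only the data received from neighbors \cite{OM}.
For $N$ single integrators with states $x_i\in\mathbf{R}$ and outputs $y_i\in\mathbf{R}$, the usual algorithm is
\begin{align}\label{sys}
\dot x_i=\sum_{j=1}^N\alpha_{ij}(t)(y_j-y_i),\qquad i\in\mathcal V:=\{1,\dots,N\}.
\end{align}
If $y_i=x_i$ and the graph is undirected and integrally connected, then every state tends to the initial average \cite{CZZ,HT}.

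A sensor of limited range, however, reports only the projection of $x_i$ onto an interval $[-s_i,s_i]$.
Lim and Ahn \cite{LA} found the exact domain of attraction in this case: on the same graphs, agents that do not agree initially reach consensus if and only if their average is at most $\min_i s_i$ in absolute value.
Directed networks were studied in \cite{LA,WS}, and an event-triggered version on fixed directed graphs was studied in \cite{Yi}.

The proof in \cite{LA} has three parts.\footnote{All numbering and comments concerning \cite{LA} refer to its arXiv version.}
Fixed graphs (Theorem 3.1 there) are handled by an integral Lyapunov function and LaSalle's principle, which are also the tools of \cite{Yi}.
Time-varying graphs with equal levels (Theorem 4.1) are handled by sorting the states, as in \cite{CZZ,HT}.
The hard part is that of time-varying graphs with unequal levels (Theorem 4.2).
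There, an induction over the agents shows that all but one of them eventually leave saturation.
It uses comparison systems and a convergence rate from \cite{SJ}, and it is carried out for pairwise distinct levels and for nonzero weights confined to an interval $[\alpha_{\min},\alpha_{\max}]$.
We know of no shorter proof of this case in the literature.

The source of the difficulty is that unequal levels can order the outputs differently from the states.
For example, if $(s_1,s_2)=(1,3)$ and $(x_1,x_2)=(3,2)$, then $(y_1,y_2)=(1,2)$, and the two agents move apart.
Our idea is to give each agent a score, equal to the rank of its state plus a large correction that records the position of its output among the levels $\pm s_k$.
A larger output then always has a larger score.
Moreover, the scores form the gradient of a nonnegative function, and this is the Lyapunov function that we use.

The ingredients have precedents.
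The sum of pairwise distances, whose gradient is the vector of ranks, was used to analyze linear gossiping in \cite{Liu}.
Hendrickx and Tsitsiklis \cite{HT} used weighted sums of sorted states to show that $\alpha_{ij}|x_i-x_j|$ is integrable in linear cut-balanced networks; this is the closest antecedent of our main estimate.
Our correction is an integral term, like the Lyapunov function of \cite{LA}, and it is built from absolute values, like the entropies of Kruzhkov \cite{Kr}.
What we add is a combination of the two terms that still decreases when the order is reversed.
The final step, in which the invariant average selects among the equilibria, follows \cite{LA}.

The paper makes three contributions.
First, one short argument replaces the three proofs above.
It uses no induction, comparison system, invariance principle, or earlier consensus theorem.
Second, it allows arbitrary positive levels and arbitrary locally integrable symmetric weights, and it bounds the length of the trajectory independently of the graph.
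Third, it extends to time-varying directed graphs that preserve a fixed average with positive weights.

Section~\ref{sec_pre} sets up the problem, and Section~\ref{sec_main} proves the main theorem.
Section~\ref{sec_ext} treats the two extensions considered in \cite{LA}.
Section~\ref{sec_ex} works out an example, and Section~\ref{sec_con} concludes.

\section{Problem statement and preliminaries}\label{sec_pre}

\subsection{Graph Theory}

A time-varying graph $\mathcal G(t)$ on $\mathcal V$ is given by weights $\alpha_{ij}(t)\ge0$ for $t\ge t_0$.
Its Laplacian acts by $(L(t)z)_i=\sum_j\alpha_{ij}(t)(z_i-z_j)$.
The graph is undirected if $\alpha_{ij}(t)=\alpha_{ji}(t)$ for all $i,j,t$, and fixed if the weights are constant.
The following assumption is in force throughout.

\begin{assumption}\label{as_int}
Each $\alpha_{ij}$ is integrable on every bounded subinterval of $[t_0,\infty)$.
\end{assumption}

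This is the standard condition for the existence of the Carath\'eodory solutions used in \cite{LA}.
It holds, for instance, for locally bounded weights that are continuous almost everywhere.

\begin{definition}\cite{CZZ} (Integral connectivity)
The integral graph of $\mathcal G(t)$ has node set $\mathcal V$, and has the edge $(i,j)$ when $\int_{t_0}^\infty\alpha_{ij}(t)\,dt=\infty$.
An undirected $\mathcal G(t)$ is integrally connected if this graph is connected.
\end{definition}

In particular, a fixed undirected graph is integrally connected exactly when it is connected.

\subsection{Problem Formulation}

We study (\ref{sys}) with the outputs
\begin{align}\label{out}
y_i=\sat_i(x_i):=\sign(x_i)\min\{|x_i|,s_i\},\qquad s_i>0,
\end{align}
where $\sign(0)=0$. We write
\begin{align*}
s:=\min_{i\in\mathcal V}s_i,\qquad \bar x:=\frac1N\sum_{i=1}^Nx_i(t_0).
\end{align*}
The right-hand side of (\ref{sys}) has a bound and a Lipschitz constant in $x$ that are locally integrable in $t$.
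Hence each initial state determines a unique locally absolutely continuous solution on $[t_0,\infty)$, which satisfies (\ref{sys}) almost everywhere \cite{Fi}.
For an undirected graph $\sum_i\dot x_i=0$, so the average of the states equals $\bar x$ at all times.

\begin{definition}
The agents reach consensus if $x(t)\to C\mathbf 1$ as $t\to\infty$ for some $C\in\mathbf R$.
\end{definition}

As in \cite[Assumption 2.1]{LA}, our theorems exclude agents that agree at time $t_0$.
This is used only for necessity, where it cannot be dropped: with equal levels, every multiple of $\mathbf 1$ is an equilibrium.

\section{Fixed and Time-varying Graphs}\label{sec_main}

\subsection{Lyapunov Function}

Let $h$ be the odd, nondecreasing step function
\begin{align*}
h(u):=\sum_{k=1}^N\big(\sign(u-s_k)+\sign(u+s_k)\big).
\end{align*}
We define the score of agent $i$ and the Lyapunov function by
\begin{align}
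r_i&:=\sum_{k=1}^N\sign(x_i-x_k)+2N\,h(y_i),\label{score}\\
V(x)&:=\sum_{i<k}|x_i-x_k|+2N\sum_{i=1}^N\int_0^{x_i}h(\sat_i(\omega))\,d\omega.\label{V}
\end{align}
Since $\omega\,h(\sat_i(\omega))\ge0$ for all $\omega$, we have $V\ge0$.
The first lemma is the key observation.

\begin{lemma}\label{lem_order}
If $y_i>y_j$, then $r_i-r_j\ge2$.
\end{lemma}
\begin{pf}
There are two cases.

1) $x_i>x_j$.
Then $\sign(x_i-x_k)-\sign(x_j-x_k)$ is nonnegative for all $k$, and equals $1$ for $k=i$ and for $k=j$.
Since also $h(y_i)\ge h(y_j)$, the claim follows.

2) $x_i\le x_j$.
Then $y_i\ne x_i$ or $y_j\ne x_j$, so one of $y_i,y_j$ is a level $b\in\{\pm s_1,\dots,\pm s_N\}$.
Thus $\sign(y_i-b)-\sign(y_j-b)=1$, and hence $h(y_i)-h(y_j)\ge1$.
The sum in (\ref{score}) is at most $N-1$ in absolute value, so $r_i-r_j\ge2N-2(N-1)=2$.
\end{pf}

To differentiate $V$, we use a standard chain rule, whose proof we recall.

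\begin{lemma}\label{lem_chain}
Let $g:\mathbf R\to\mathbf R$ be locally constant outside a finite set $B$, and let $G(u)=\int_0^ug(\omega)\,d\omega$.
If $f$ is locally absolutely continuous, then so is $G(f)$, and $\frac{d}{dt}G(f)=g(f)\dot f$ almost everywhere.
\end{lemma}
\begin{pf}
The first claim holds because $G$ is Lipschitz.
Consider a time $t$ at which $\dot f(t)$ exists.
The formula is clear if $f(t)\notin B$.
If $\dot f(t)=0$, both sides vanish, again because $G$ is Lipschitz.
Any remaining $t$ is an isolated point of $f^{-1}(B)$, and there are only countably many such points.
\end{pf}

\begin{lemma}\label{lem_length}
For any undirected graph $\mathcal G(t)$, every solution of (\ref{sys})--(\ref{out}) satisfies
\begin{align}\label{length}
\int_{t_0}^\infty\sum_i|\dot x_i|\,dt\le\int_{t_0}^\infty\sum_{i,j}\alpha_{ij}|y_i-y_j|\,dt\le V(x(t_0)).
\end{align}
\end{lemma}
\begin{pf}
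The first inequality follows from (\ref{sys}).
For the second, apply \textit{Lemma~\ref{lem_chain}} to each term of (\ref{V}), with $g=\sign$ or $g=h\circ\sat_i$.
Using $\alpha_{ij}=\alpha_{ji}$ and then \textit{Lemma~\ref{lem_order}}, we obtain almost everywhere
\begin{align}\label{Vdot}
\dot V=\sum_ir_i\dot x_i=-\frac12\sum_{i,j}\alpha_{ij}(r_i-r_j)(y_i-y_j)\le-\sum_{i,j}\alpha_{ij}|y_i-y_j|.
\end{align}
Integrating and using $V\ge0$ gives (\ref{length}).
\end{pf}

\subsection{Domain of Attraction}

The following theorem combines Theorems 3.1, 4.1 and 4.2 of \cite{LA}.

\begin{theorem}\label{thm_main}
Let $\mathcal G(t)$ be undirected and integrally connected, with locally integrable weights.
Let $s_1,\dots,s_N>0$ and $x(t_0)\notin\spand\{\mathbf 1\}$.
Then the agents (\ref{sys})--(\ref{out}) reach consensus if and only if
\begin{align*}
\frac1N\left|\sum_{i=1}^Nx_i(t_0)\right|\le\min_{i\in\mathcal V}s_i.
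\end{align*}
\end{theorem}
\begin{pf}
By (\ref{length}), $\dot x$ is integrable on $[t_0,\infty)$.
Hence $x(t)$ tends to a limit $x^*$, whose average is $\bar x$, and $y_i(t)\to\sat_i(x_i^*)$.
If $y_i$ and $y_j$ have different limits, then $|y_i-y_j|$ is eventually bounded away from zero, and (\ref{length}) gives $\int_{t_0}^\infty\alpha_{ij}\,dt<\infty$.
So the limits of the outputs agree along every edge of the integral graph.
As this graph is connected, there is a number $\eta$ such that
\begin{align}\label{eta}
\sat_i(x_i^*)=\eta\quad\text{for all }i\in\mathcal V,\qquad\text{and hence }|\eta|\le s.
\end{align}

(Necessity) Suppose that consensus is reached, so that $x^*=\bar x\mathbf 1$, and that $|\bar x|>s$.
Replacing $x$ by $-x$ if needed, we may take $\bar x>s$.
By (\ref{eta}), $\min\{\bar x,s_i\}$ does not depend on $i$, which forces $s_i=s$ for all $i$.
The right-hand side of (\ref{sys}) therefore vanishes on the neighborhood $(s,\infty)^N$ of $x^*$.
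Consequently, the closed set $\{t\ge t_0:x(t)=x^*\}$ contains all large $t$ and is also open in $[t_0,\infty)$.
It thus contains $t_0$, contrary to $x(t_0)\notin\spand\{\mathbf 1\}$.

(Sufficiency) Let $|\bar x|\le s$.
If $|\eta|<s$, then (\ref{eta}) gives $x^*=\eta\mathbf 1$.
If $\eta=s$, then $x_i^*\ge s\ge\bar x$ for all $i$, and since $\bar x$ is the average of the $x_i^*$, we get $x^*=\bar x\mathbf 1$.
The case $\eta=-s$ is symmetric.
\end{pf}

\begin{remark}
If only a fixed connected undirected graph is of interest, sufficiency has a still shorter proof.
Let $e=x-\bar x\mathbf 1\in\mathbf 1^\perp$, and let $L^\dagger$ be the pseudoinverse of $L$, which is positive definite on $\mathbf 1^\perp$. Then
\begin{align*}
\frac{d}{dt}\,e^TL^\dagger e=-2e^Ty=-2\sum_i(x_i-\bar x)(y_i-\bar x).
\end{align*}
By symmetry, let $0\le\bar x\le s$.
Each product in the sum is nonnegative, because $\sat_i$ is nondecreasing and fixes $\bar x$.
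If $e\neq0$, then some $x_i<\bar x$, and for this agent $y_i<\bar x$.
So the derivative is negative definite, and $e\to0$ by Lyapunov's theorem \cite{Kh}.
The same quadratic form is used in \cite{XMG} for monotone actuation maps.
Unlike $V$, it depends on the graph, so this shortcut does not carry over to time-varying weights.
\end{remark}

\subsection{Unachievable Equilibrium}

The convergence of $x(t)$ and the relation (\ref{eta}) were obtained for every initial state.
They therefore also describe what happens outside the domain of attraction, on the graphs of \textit{Theorem~\ref{thm_main}}.
Suppose that $\bar x>s$.
Then $\eta=s$, since $\eta<s$ would give $x_i^*<s$ for all $i$.
Thus $x_i^*=s$ whenever $s_i>s$, and $x_i^*\ge s$ whenever $s_i=s$.
If only one agent has the level $s$, its state tends to $N\bar x-(N-1)s$, in agreement with \cite[Section IV-C]{LA}.

\section{Extensions}\label{sec_ext}

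\subsection{Double-integrator agents}

For completeness, we include \cite[Theorem 5.1]{LA}, which concerns the system
\begin{align}\label{double}
\dot x=v,\qquad\dot v=-Lx-Ly,\qquad y_i=\sat_i(v_i).
\end{align}
Here sufficiency is proved by the energy argument of \cite{LA}, and we claim no new idea.

\begin{theorem}
Let the graph be fixed, undirected and connected, and let $s_i=s$ for all $i$.
Suppose that $x(t_0)$ and $v(t_0)$ do not both lie in $\spand\{\mathbf 1\}$, and let $\bar v=\frac1N\sum_iv_i(t_0)$.
Then the solution of (\ref{double}) satisfies $x_i-x_j\to0$ and $v_i-v_j\to0$ for all $i,j$ if and only if $|\bar v|\le s$.
\end{theorem}
\begin{pf}
The average velocity is constant.
Let $\xi$ and $w=v-\bar v\mathbf 1$ be the orthogonal projections of $x$ and $v$ onto $\mathbf 1^\perp$.
They obey an autonomous system on $\mathbf 1^\perp\times\mathbf 1^\perp$, where $E=\frac12\xi^TL\xi+\frac12w^Tw$ is a positive definite quadratic form.
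The stated convergence means that $E\to0$. We have
\begin{align*}
\dot E=-\sum_{i<j}\alpha_{ij}(v_i-v_j)(y_i-y_j)\le-\sum_{i<j}\alpha_{ij}(y_i-y_j)^2.
\end{align*}

(Necessity) Let $|\bar v|>s$ and $\epsilon=\frac12(|\bar v|-s)^2$.
Whenever $E<\epsilon$, all velocities are saturated on the same side, and $\dot E=0$.
Hence $E(t)\ge\min\{E(t_0),\epsilon\}>0$ for all $t$.

(Sufficiency) Let $|\bar v|\le s$.
If $\dot E=0$, then all $y_i$ coincide, and the sufficiency step of \textit{Theorem~\ref{thm_main}}, applied to $v$ in place of $x^*$, gives $w=0$.
Along a solution that stays in $\{\dot E=0\}$, we then have $0=\dot w=-L\xi$, so $\xi=0$.
By LaSalle's principle \cite{Kh}, the bounded solution $(\xi,w)$ approaches the largest invariant subset of $\{\dot E=0\}$, which is the origin.
\end{pf}

\subsection{Directed graph}

We return to single integrators and replace symmetry by the invariance of a weighted average.
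By the Perron--Frobenius theorem, the Laplacian of a fixed strongly connected graph has a positive left null vector.
The next result therefore contains \cite[Theorem 5.2]{LA}.

\begin{theorem}
Let $\mathcal G(t)$ be a directed graph with locally integrable weights, whose integral graph is connected when directions are ignored.
Suppose that $p^TL(t)=0$ for all $t$, where $p$ is a constant vector with $p_i>0$ and $\sum_ip_i=1$.
Let $x(t_0)\notin\spand\{\mathbf 1\}$.
Then the agents (\ref{sys})--(\ref{out}) reach consensus if and only if $\left|\sum_ip_ix_i(t_0)\right|\le\min_is_i$.
\end{theorem}
\begin{pf}
Replace (\ref{score}) and (\ref{V}) by
\begin{align*}
\rho_i&:=\sum_kp_k\sign(x_i-x_k)+2h(y_i),\\
V_p(x)&:=\sum_{i<k}p_ip_k|x_i-x_k|+2\sum_ip_i\int_0^{x_i}h(\sat_i(\omega))\,d\omega\ge0.
\end{align*}
\textit{Lemma~\ref{lem_chain}} gives $\dot V_p=\sum_ip_i\rho_i\dot x_i$ almost everywhere.
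When $y_i>y_j$, the two cases of \textit{Lemma~\ref{lem_order}} bound $\rho_i-\rho_j$ from below by $p_i+p_j$ and by $2-(1-p_i)-(1-p_j)$, respectively. Thus
\begin{align}\label{order_p}
y_i>y_j\quad\Longrightarrow\quad\rho_i-p_i\ge\rho_j+p_j.
\end{align}

Fix $t$, let $m=\min_ky_k$, and define $\varphi(u)=\max\{\rho_k+p_k:y_k<u\}$ for $u>m$.
Then $\varphi(u)\ge\rho_i+p_i$ for $u>y_i$, while (\ref{order_p}) gives $\varphi(u)\le\rho_i-p_i$ for $m<u<y_i$.
With $z_i=\int_m^{y_i}\varphi(u)\,du$, it follows for all $i,j$ that
\begin{align*}
\rho_i(y_j-y_i)+p_i|y_j-y_i|\le\int_{y_i}^{y_j}\varphi(u)\,du=z_j-z_i.
\end{align*}
Multiplying by $p_i\alpha_{ij}$ and summing, we obtain
\begin{align*}
\dot V_p+\sum_{i,j}p_i^2\alpha_{ij}|y_i-y_j|\le-p^TL(t)z=0.
\end{align*}
Hence both integrals in (\ref{length}) are finite.
Moreover, $p^Tx$ is constant.
The proof of \textit{Theorem~\ref{thm_main}} now applies unchanged, with $\bar x=p^Tx(t_0)$ and with averages weighted by $p$.
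\end{pf}

\section{Example}\label{sec_ex}

Take the two agents from the introduction, with $(s_1,s_2)=(1,3)$, $\alpha_{12}=\alpha_{21}=1$ and $x(0)=(3,2)$.
The solution is
\begin{align*}
x_1=4-e^{-t},\qquad y_1=1,\qquad x_2=y_2=1+e^{-t}.
\end{align*}
The average is $5/2>s=1$, and consensus fails, as \textit{Theorem~\ref{thm_main}} predicts.
The distance $|x_1-x_2|=3-2e^{-t}$ increases, so the first sum in (\ref{V}) is not a Lyapunov function by itself.
However, $h(y_1)=1$ and $h(y_2)=2$, so the scores $r_1=5$ and $r_2=7$ are ordered like the outputs.
Hence $\dot V=5e^{-t}-7e^{-t}=-2|y_1-y_2|$, and (\ref{Vdot}) holds with equality.

\section{Conclusions and Future Work}\label{sec_con}

For single integrators on integrally connected undirected graphs, the consensus condition of Lim and Ahn follows from one fact: the scores (\ref{score}) are ordered like the outputs.
This fact gives every trajectory finite length, and the invariant average then decides whether the limit is a consensus.

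Two questions raised in \cite{LA} remain outside this argument:
1) time-varying directed graphs that preserve no fixed weighted average, and
2) vector states whose saturation does not act componentwise, for which the outputs have no natural order.

\end{document}
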